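# What Does It Take to Beat Approval Voting?

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $k$-approval votes over $m$ alternatives, one can count approvals, or one can learn the noise model from training votes and apply the maximum likelihood rule. We compare these options in the worst case over *monotone* noise, under which replacing an approved alternative by a better one never makes a vote less likely. If the optimal rule finds the best alternative with probability $2/3$ from $n$ votes, approval voting does so from $O(n^2\log m)$ votes. Our main result is that, for arbitrary mixtures of random utility workers, improving on the quadratic rate takes $\exp(\Theta((k\log^2m)^{1/3}))$ training votes, provided that $k^2\le m\le n$ and $n$ is at most a small power of this threshold. Below the threshold, every learner is essentially no better than approval voting on some crowd. Above it, a computationally unbounded learner nearly matches the optimal rule, using far fewer than $\binom mk$ samples. We also show that, under the planted biclique hypothesis, no polynomial-time rule improves the quadratic exponent, even if it knows the noise model.

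## 1 Introduction

A crowdsourcing platform that wants to find the best of $m$ alternatives often asks each worker to mark $k$ good ones. It then applies *approval voting*, selecting the alternative with the most marks. This treats all votes alike. Yet workers differ, and the alternatives that appear together in a vote may reveal how far that vote should be trusted.

Procaccia and Shah [14] asked whether such information is useful. They proved that approval voting returns the maximum likelihood estimate (MLE) of the best alternative under the Mallows model with the Kendall tau distance, and that it can fail to do so under four other distances. In their experiments with four alternatives, an MLE rule fitted to training data was somewhat more accurate than approval voting. They closed with two problems. The first is to analyze approval voting under a wide family of noise models. The second is to obtain the benefit of the MLE rule without estimating the probabilities of all $\binom mk$ possible votes.

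**Our approach.** We treat the two problems together, since the case for approval voting depends on the cost of replacing it. We assume that noise is *monotone*: exchanging an approved alternative for a better one cannot make a vote less likely. This holds for the standard Mallows model and for independent random utility models with stochastically ordered utilities. It also holds for every mixture of such workers, which we call a *crowd*. Our question is the following.

> *Under monotone noise, how many votes can the optimal rule save over approval voting? How much training data, and how much computation, does it take to realize this saving?*

**Our results.** An elementary argument (Theorem 1) sets the benchmark: if the optimal rule has accuracy $2/3$ with $n$ votes, then approval voting has high accuracy with $O(n^2\log m)$ votes.

Our main result (Corollary 1) locates the amount of training data at which this quadratic rate can be beaten. Let $\Delta=(k\ln^2m)^{1/3}$. There are absolute constants $c,C>0$ such that the following hold whenever $k^2\le m\le n\le e^{c\Delta}$.

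- Every learner with $e^{c\Delta}$ training votes needs $\Omega(n^2)$ votes on some random utility crowd for which the optimal rule needs only $n$. Its advantage there over approval voting is exponentially small in $\Delta$ (Theorem 2).
- Some learner with $e^{C\Delta}$ training votes comes within $0.01$ of the optimal accuracy for $n$ votes on every random utility crowd (Theorem 3).

For comparison, there are $e^{\Theta(k\ln m)}$ possible votes. The positive result allows any number of worker types, and extends to any family of monotone workers with short descriptions. Its core is a combinatorial estimate on the dominance order of votes (Lemma 1).

Two further results complete the picture. With no assumption beyond monotonicity, $\exp((kn^2)^{1/3}\,\mathrm{polylog}\,m)$ training votes suffice to approach the optimal accuracy within any constant (Theorem 4). And under the planted biclique hypothesis, polynomial-time rules cannot improve the quadratic exponent even when the noise model is known (Theorem 5).

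Caragiannis et al. [7] studied voting rules that work under whole families of noise models. Subsequent work on approval votes considers recovering a Mallows ranking [6], robustness of committee rules [5], and weighting ballots by size [1]. We know of no earlier bound for our training problem that improves on tabulating the vote distribution. For pairwise comparisons, counting is minimax optimal [16], but Chen et al. [8] give a linear-time algorithm with a better competitive ratio. Their lower bound, like ours, hides a few informative sources among many uninformative ones.

Cube-root rates are familiar from isotonic regression, where the coordinates are independent; see Kotłowski et al. [11]. Monotone noise allows dependent approvals, and Lemma 1 shows that the cube root survives. In contrast, the bound of Rubinfeld and Vasilyan [15] for learning monotone distributions on the cube $\{0,1\}^d$ is $2^{(1-o(1))d}$.

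## 2 Model

Let $[t]=\{1,\dots,t\}$, let $A$ be a set of $m$ alternatives, and fix $1\le k<m$. The *true ranking* is a uniformly random bijection $\sigma^*:[m]\to A$, and $\sigma^*(1)$ is the best alternative. A *noise model* is a distribution $P$ on the $k$-subsets of the positions $[m]$. Each voter independently draws $v\sim P$ and submits $\sigma^*(v)$. We often identify an alternative with its position.

A *rule* maps $n$ votes to an alternative, possibly at random. Its *accuracy* is the probability that it returns $\sigma^*(1)$. Let $\mathrm{app}_n(P)$ be the accuracy of approval voting with uniform tie-breaking. Let $\mathrm{opt}_n(P)$ be the greatest accuracy of any rule; it is attained by the MLE rule for $P$.

A *learner* receives $N$ training votes from tasks with known true rankings, that is, $N$ independent samples from $P$. It outputs a rule, whose accuracy we average over the samples. Write $d_{TV}$ for total variation distance. The accuracies of a fixed rule under $P$ and $\widehat P$ differ by at most $d_{TV}(P^n,\widehat P^n)$. Hence the MLE rule for $\widehat P$ has accuracy, under $P$, at least

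$$\mathrm{opt}_n(P)-2\,d_{TV}(P^n,\widehat P^n).\tag{1}$$

A vote $u$ *dominates* $v$, written $u\succeq v$, if $|u\cap[j]|\ge|v\cap[j]|$ for all $j$. Equivalently, $u$ is obtained from $v$ by repeatedly replacing an alternative with a better one. We call $P$ *monotone* if $u\succeq v$ implies $P(u)\ge P(v)$. Here are three examples.

- A *Mallows worker* approves the top $k$ alternatives of a Mallows ranking under the Kendall tau, footrule, or maximum displacement distance. Swapping an inverted pair increases none of these distances, which gives monotonicity.

- A *random utility worker* draws independent utilities with continuous distribution functions $F_1\le\dots\le F_m$, and approves the $k$ alternatives of highest utility. This includes the Plackett–Luce and Thurstone models. To check monotonicity, generate the utilities as $F_i^{-1}(\xi_i)$ with $\xi_i$ uniform on $[0,1]$. If $i<j$ and the vote contains $j$ but not $i$, exchanging $\xi_i$ and $\xi_j$ replaces $j$ by $i$.

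- An *attention worker*, modeled on [12], has rates $\rho_1\ge\dots\ge\rho_m$. She *notices* each $j$ independently with probability $\rho_j$, and approves the best $k$ alternatives she notices. If there are too few, she adds the best unnoticed ones. This is a random utility worker: give $j$ the utility $m\cdot\mathbb I[j\text{ noticed}]-j+\xi_j$.

A *crowd* from a family $\mathcal F$ of noise models is any mixture of members of $\mathcal F$. Crowds of monotone workers are monotone.

## 3 Approval Voting Versus Trained Rules

We begin with the guarantee that approval voting offers without training.

**Theorem 1.** *If $P$ is monotone and $\mathrm{opt}_n(P)\ge\frac12+\gamma$ with $\gamma>0$, then $\mathrm{app}_{n'}(P)\ge1-m\exp(-2\gamma^2n'/n^2)$ for every $n'$.*

*Proof.* Let $p_j$ be the probability that $j$ is approved. By monotonicity, $p_1\ge\dots\ge p_m$. Obtain $P'$ from $P$ by exchanging positions 1 and 2. Summing over the $(k-1)$-subsets $T$ of $\{3,\dots,m\}$, and using monotonicity again,

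$$d_{TV}(P,P')=\sum_T\big(P(T\cup\{1\})-P(T\cup\{2\})\big)=p_1-p_2.$$

Even a rule that is told $\sigma^*$ up to the order of its first two entries has accuracy at most $\frac12+\frac n2(p_1-p_2)$. Thus $p_1-p_j\ge2\gamma/n$ for all $j>1$. Hoeffding's inequality and a union bound finish the proof. ∎

Can training improve on this quadratic rate? The next result shows that a large amount of training may give almost no advantage.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m\ge32k$ and $D=(k\ln^2(m/k))^{1/3}$. Let $n,n'\in[m,e^{cD}]$, $N\le e^{cD}$, and $\alpha\in(0,1]$. For every learner with $N$ training votes, there is a crowd $P$ of attention workers such that*

1. $\mathrm{opt}_n(P)\ge1-e^{-\alpha n/4}-e^{-cD}$;
2. $\mathrm{app}_{n'}(P)\le\frac12+\alpha\sqrt{n'}+e^{-cD}$;
3. *the learner's accuracy with $n'$ votes is at most $\mathrm{app}_{n'}(P)+e^{-cD}$.*

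In the construction, only a fraction $\alpha$ of the voters, the experts, can distinguish the top two alternatives. The rest of a vote acts as a signature of the worker's type. The optimal rule knows which signatures belong to experts, whereas the learner almost never sees a signature twice. The signatures are staircases, as in lower bounds for isotonic regression [11].

*Proof.* Put $L=\ln(m/k)$ and $\delta=L/D$, so that $k\delta^2=D$. Since $1\le L\le\ln m\le cD$, we have $\delta\le c$ and $1/c\le D\le c^2k$. Call a quantity *negligible* if it is at most $(m+n+n'+N)^{O(1)}e^{-\Omega(D)}$, with constants independent of $c$. For small $c$, the negligible terms below sum to at most $e^{-cD}$.

**The workers.** Let $B=\lfloor D/8\rfloor$ and $\beta_b=\frac12e^{-2b\delta}$ for $b\in[B]$. Since $m\ge32k$,

$$\beta_b\ge\tfrac12(k/m)^{1/4}\ge e^\delta\cdot4k/m.$$

Starting at position 3, lay out consecutive blocks $I_1,\dots,I_B$ with $|I_b|=\lceil k/(4B\beta_b)\rceil$. The blocks and positions 1 and 2 form the *head*, whose size is at most $2+m/16+B\le m/2$. The other positions form the *tail*.

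A worker has a *signature* $z\in\{0,1\}^B$ and a *status*, either expert or ordinary. Her rate is $\beta_be^{z_b\delta}$ on $I_b$ and $4k/m$ on the tail. Her first two rates are $(1,\frac34)$ if she is an expert and $(\frac34,\frac34)$ otherwise. In either case her rates are non-increasing.

In expectation, she notices at most $2+ke^\delta/4+B/2\le k/2$ head alternatives and at least $2k$ tail alternatives. Call a voter *regular* if she notices at most $k$ in the head and at least $k$ in the tail. By Chernoff bounds, all voters are regular except with negligible probability. A regular voter approves only alternatives that she notices, and approves all those in the head.

**The signatures.** The greedy Gilbert–Varshamov construction gives at least $e^{B/8}$ signatures at pairwise Hamming distance at least $B/4$. Keep a set $Z$ of $R=2\lceil e^{D/256}\rceil$ of them.

The Bhattacharyya coefficient $\sum_x\sqrt{p(x)q(x)}$ of Bernoulli distributions with means $\beta$ and $\beta e^\delta$ is at most

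$$1-\tfrac12\beta(e^{\delta/2}-1)^2\le e^{-\beta\delta^2/8}.$$

For two signatures in $Z$, the coefficient of the noticed sets within the blocks is therefore at most

$$\exp\Big(-\frac B4\cdot\frac k{4B}\cdot\frac{\delta^2}8\Big)=e^{-D/128}.$$

Consequently, if the blocks are known, maximum likelihood recovers a signature from the numbers of noticed alternatives in the blocks. Its error probability is at most $Re^{-D/128}$, which is negligible.

**The crowd.** Split $Z$ into equal halves $Z_0$ and $Z_1$. With probability $\alpha$, a voter is an expert with a uniform signature from $Z_1$. Otherwise she is ordinary, with a uniform signature from $Z_0$. We prove parts 1 and 2 for every split, and part 3 for some split.

Consider a profile of $n$ or $n'$ votes. The number of voters who notice any given alternative is binomial with mean at least $4k$. Except with negligible probability, all these counts are within a factor $e^{\delta/3}$ of their means, because $k\delta^2=D$. The means drop by a factor of at least $e^\delta$ between successive groups in the list $\{1,2\},I_1,\dots,I_B$, tail. When all voters are regular, sorting by approval score thus identifies every group.

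**Part 1.** Identify the groups and decode all signatures, which identifies the experts. Return a member of the top pair that every expert approves. Up to negligible probability, this fails only if no expert overlooks alternative 2. That event has probability $(1-\alpha/4)^n\le e^{-\alpha n/4}$.

**Part 2.** The numbers $S_1,S_2$ of voters noticing 1 and 2 are independent, with laws $\mathrm{Bin}(n',\frac{3+\alpha}4)$ and $\mathrm{Bin}(n',\frac34)$. So $\mathrm{app}_{n'}(P)$ differs negligibly from

$$a^*=\Pr[S_1>S_2]+\tfrac12\Pr[S_1=S_2].$$

The Kullback–Leibler divergence of the first law from the second is at most $n'\alpha^2/3$. Pinsker's inequality gives $a^*\le\frac12+\alpha\sqrt{n'}$.

**Part 3.** Choose the split uniformly at random, and condition on the statuses of all $N+n'$ voters. Some signature repeats with probability at most $(N+n')^2/R$. Given that none repeats, symmetry makes the signatures a uniform tuple of distinct elements of $Z$. The experiment is therefore within negligible total variation distance of an *ideal* one, in which the signatures are independent, uniform on $Z$, and independent of the statuses.

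In the ideal experiment, the training votes are independent of the test task, so the learner is merely a randomized rule. Reveal to it all noticed sets, together with $\sigma^*$ up to the order of its first two entries. This determines the votes of regular voters. The indicators of noticing 1 and 2 are now independent of all the other indicators. The likelihood ratio of the two possible orders is thus monotone in the difference of their counts, and the best achievable accuracy is $a^*$.

Averaged over splits, the learner's accuracy hence exceeds $a^*$ at most negligibly. Some split satisfies the same bound, and the comparison in part 2 completes the proof. ∎

## 4 Learning the Optimal Rule

The preceding construction hides about $D$ bits in a vote, although a vote takes about $k\log(m/k)$ bits to write down. Could other monotone workers hide much more? We show that they cannot.

Let $U(v)=|\{u:u\succeq v\}|$. Every monotone $P$ satisfies $P(v)\le1/U(v)$, with equality for the uniform distribution on the votes dominating $v$. Define

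$$H(m,k)=\sum_v\frac1{U(v)}.$$

This is the Shtarkov sum [17] of the class of monotone noise models. For $k=1$ it is the $m$th harmonic number.

**Lemma 1.** $\ln H(m,k)=O\big((k\ln^2m)^{1/3}+\ln m\big)$.

*Proof.* Fix an integer $r\ge6$ and a vote $v$. Let $h$ be the least concave majorant of $j\mapsto|v\cap[j]|$ on $\{0,\dots,m\}$, and set $\rho_j=h(j)-h(j-1)$. These slopes are non-increasing and sum to $k$.

Call a maximal interval of equal slopes a *face*. If a face has length $\ell$ and contains $a$ elements of $v$, its slope is $a/\ell$. In particular, $\rho_j\in\{0,1\}\cup[1/m,1-1/m]$. With $0^0=1$, define

$$w(v)=\prod_{j=1}^m\rho_j^{\rho_j}(1-\rho_j)^{1-\rho_j}=\prod_{\text{faces}}(a/\ell)^a(1-a/\ell)^{\ell-a}.$$

We first bound $1/U(v)$ in terms of $w(v)$, and then sum $w(v)$.

**Step 1: a random set stays near $h$.** Let $X$ contain each $j$ independently with probability $\rho_j$. Put $W_j=|X\cap[j]|-h(j)$, and call $X$ *close* if $|W_j|<r$ for all $j$. We claim that

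$$\Pr[X\text{ is close}]\ge e^{-24k/r^2}.\tag{2}$$

Let $\Phi(x)=\max(1-x^2,0)^2$. This function is continuously differentiable, has $\Phi''\ge-4$ away from $\pm1$, and is convex on each of the two half-lines $|x|\ge1/\sqrt3$. The increment $\xi=W_j-W_{j-1}$ has mean zero, variance at most $\rho_j$, and absolute value at most 1.

If $|x|\ge3/4$, then $x+\xi/r$ stays in one of these half-lines, so Jensen's inequality gives $\mathbb E\,\Phi(x+\xi/r)\ge\Phi(x)$. Otherwise $\Phi(x)>1/6$, and Taylor's theorem gives

$$\mathbb E\,\Phi(x+\xi/r)\ge\Phi(x)-2\rho_j/r^2\ge(1-12\rho_j/r^2)\,\Phi(x).$$

Let $M_j=\Phi(W_j/r)\cdot\mathbb I[\,|W_i|<r\text{ for all }i\le j\,]$. Because $\Phi$ vanishes outside $(-1,1)$, the two cases imply $\mathbb EM_j\ge e^{-24\rho_j/r^2}\,\mathbb EM_{j-1}$. Since $M_0=1$ and $M_m\le\mathbb I[X\text{ is close}]$, Equation (2) follows.

**Step 2: there are many close sets.** The positions with $0<\rho_j<1$ form an interval $J$. On $J$, the numbers $\theta_j=\ln\frac{\rho_j}{1-\rho_j}$ are non-increasing and lie in $[-\ln m,\ln m]$. For a close set $x$ of positive probability, $W$ is zero just before $J$. Summation by parts then gives

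$$\ln\frac{\Pr[X=x]}{w(v)}=\sum_{j\in J}\theta_j(W_j-W_{j-1})\le3r\ln m.$$

By (2), there are at least $e^{-24k/r^2}m^{-3r}/w(v)$ close sets.

**Step 3: close sets yield dominating votes.** Given a close set $x$, add its $r$ best missing positions, or all of them if fewer remain. The new set has $\min(j,|x\cap[j]|+r)\ge h(j)$ elements in $[j]$. Its best $k$ elements therefore form a vote $u\succeq v$.

We added at most $r$ elements and removed at most $2r$. So each $u$ arises from at most $(m+1)^{3r}\le m^{6r}$ close sets, and

$$1/U(v)\le e^{24k/r^2}\,m^{9r}\,w(v).\tag{3}$$

**Step 4: summing the weights.** For a reduced fraction $p/q\in[0,1]$, let $b_d$ count the binary words of length $dq$ with $dp$ ones in which no prefix has density above $p/q$. Bizley's formula [3], which is immediate for the slopes 0 and 1, is the identity of formal power series

$$\sum_{d\ge0}b_dy^d=\exp\Big(\sum_{d\ge1}\frac1{dq}\binom{dq}{dp}y^d\Big).$$

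All coefficients are non-negative, and $b_d$ depends only on the first $d$ terms in the exponent. For $y\ge0$, truncating both sums at $d\le m/q$ thus leaves the left side at most the right side.

A vote is determined by its restrictions to its faces. These are words of the kind just counted, at most one per slope, in decreasing order of slope. Substitute $y=(p/q)^p(1-p/q)^{q-p}e^{-p/r^2}$ and multiply over all slopes to obtain

$$e^{-k/r^2}\sum_vw(v)\le\exp\Big(\sum_{\ell=1}^m\frac1\ell\sum_{a=0}^\ell\mu(\ell,a)\,e^{-a/r^2}\Big),$$

where $\mu(\ell,a)=\binom\ell a(a/\ell)^a(1-a/\ell)^{\ell-a}$.

For $0<a<\ell$, Stirling's bounds give $\mu(\ell,a)\le a^{-1/2}+(\ell-a)^{-1/2}$. By the rearrangement inequality, the inner sum is at most

$$2+2\sum_{a\ge1}a^{-1/2}e^{-a/r^2}\le2+2\sqrt\pi\,r.$$

Together with (3), this yields $\ln H(m,k)=O(k/r^2+r\ln m)$. Now take $r=6+\lceil(k/\ln m)^{1/3}\rceil$. ∎

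We turn this estimate into a learner. For a family $\mathcal F$, let $s(\eta)\ge1$ be such that $\mathcal F$ is covered by $e^{s(\eta)}$ total variation balls of radius $\eta$. This measures the description length of a *single worker*, and places no limit on the diversity of the crowd.

**Theorem 3.** *Let $\mathcal F$ be any family of monotone noise models, and let $\epsilon\in(0,1)$. There is a learner with*

$$N\le\exp\!\big(O((k\ln^2m)^{1/3}+\ln m)\big)\cdot(n/\epsilon)^4\cdot s\big(\epsilon/(20n)\big)$$

*training votes whose accuracy with $n$ votes is at least $\mathrm{opt}_n(P)-\epsilon$ on every crowd $P$ from $\mathcal F$.*

*Proof.* Let $H=H(m,k)$, $\eta=\epsilon/(20n)$, and $t=\lceil H/\eta^2\rceil$. Write $P=\mathbb E\,Q$ for a random $Q\in\mathcal F$. Following Maurey's sampling argument [13], let $\overline Q$ be the average of $t$ independent copies of $Q$. Monotonicity gives $\mathbb E\,Q(v)^2\le P(v)/U(v)$. By Cauchy–Schwarz,

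$$\mathbb E\,\|P-\overline Q\|_1\le\sum_v\sqrt{\frac{P(v)}{t\,U(v)}}\le\sqrt{H/t}\le\eta.$$

Hence $P$ is within total variation distance $2\eta$ of an average of $t$ centers of the cover. There are at most $M=e^{t\,s(\eta)}$ such averages.

Given any list of $M$ distributions, the minimum distance estimator [9, Chapters 6–7] returns $\widehat P$ such that $\mathbb E\,d_{TV}(P,\widehat P)$ is at most three times the distance from $P$ to the list, plus $O(\sqrt{\ln(2M)/N})$. With $N=O(H\,s(\eta)/\eta^4)$, this is at most $7\eta$.

Output the MLE rule for $\widehat P$. By (1), the expected loss in accuracy is at most $14n\eta\le\epsilon$. Lemma 1 gives the bound on $N$. ∎

The quantity $s(\eta)$ is polynomial in $m$ for monotone workers whose votes are sampled by circuits of polynomial size. It is polynomial in $m/\eta$ for the whole nonparametric family of random utility workers, as follows.

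Apply the map $\frac1m\sum_iF_i$ to all utilities. This almost surely preserves their order, and gives each a density of at most $m$ on $[0,1]$. Divide $[0,1]$ into $J=\lceil m^3/\eta\rceil$ equal cells. The cell indices determine the vote unless two coincide, which has probability at most $m^3/(2J)$. Rounding the distribution function of an index down to multiples of $J^{-2}$ changes its law by at most $1/J$ in total variation. The total error is at most $\eta$, so $s(\eta)=O(mJ\ln J)$.

We can now state our main result.

**Corollary 1.** *There are absolute constants $c,C>0$ such that the following statements hold for $\Delta=(k\ln^2m)^{1/3}$ and $k^2\le m\le n\le e^{c\Delta}$.*

1. *For every learner with at most $e^{c\Delta}$ training votes, there is a random utility crowd $P$ with $\mathrm{opt}_n(P)\ge0.99$ on which the learner has accuracy at most $0.51$ with $\lfloor n^2/10^7\rfloor$ votes.*
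2. *Some learner with at most $e^{C\Delta}$ training votes has accuracy at least $\mathrm{opt}_n(P)-0.01$ with $n$ votes on every random utility crowd $P$.*

*Proof.* The hypotheses imply $k\ge c^{-3}\ln m$. For small $c$, we therefore have $m\ge\max(32k,10^7)$ and $D\ge\Delta/2$. Take $c$ to be at most a quarter of the constant in Theorem 2. Part 1 follows from that theorem with $\alpha=20/n$ and $n'=\lfloor n^2/10^7\rfloor$. Part 2 follows from Theorem 3, since every fixed polynomial in $m$ and $n$ is $e^{O(\Delta)}$. ∎

## 5 Arbitrary Monotone Noise

Theorem 3 uses a bound on the complexity of an individual worker. When each task has few voters, we can dispense with this assumption.

**Theorem 4.** *For $\epsilon\in(0,1)$, there is a learner with $\exp\big(O((kn^2/\epsilon^4)^{1/3}\ln^{5/3}m)\big)$ training votes whose accuracy with $n$ votes is at least $\mathrm{opt}_n(P)-\epsilon$ for every monotone $P$.*

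We show that $\sqrt P$ is close to a fixed subspace of small dimension. The strategy of passing from monotonicity to low influence, and then to spectral concentration, follows Bshouty and Tamon [4]. Here the relevant operations resample runs of consecutive approvals.

*Proof.* Encode a vote $x_1<\dots<x_k$ by its gaps $g_i=x_i-x_{i-1}-1$, where $x_0=0$. Prepend zeros so that the number $K<2k$ of coordinates is a power of two. Extend $P$ by zero to $G=\{g\in\mathbb Z_{\ge0}^K:\sum_ig_i\le m\}$. By monotonicity, moving a unit from one coordinate to a later one never decreases $P$.

For an interval $I\subseteq[K]$, let $S_I=\sum_{i\in I}g_i$. Let $E_I$ be the operator that averages a function over all points with the same $S_I$ and the same coordinates outside $I$. It is an orthogonal projection in $\ell^2(G)$ and a contraction in $\ell^1(G)$. These operators commute when their intervals are nested or disjoint.

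**Step 1: merging two intervals.** Let $I$ and $J$ be adjacent intervals of length $b$, with $I$ first. Put $\psi(y)=\sum_{t=1}^y(t(1+t/b))^{-1/2}$. We claim that

$$\|E_IE_JP-E_{I\cup J}P\|_1\le O(1)\cdot\mathbb E_P[\psi(S_J)-\psi(S_I)].\tag{4}$$

Fix the coordinates outside $I\cup J$ and the total $S=S_I+S_J$. We may assume $S\ge1$, as otherwise neither side receives a contribution. Under the uniform distribution on this fiber, let $Y=S_J$ and $Y'=S-Y$. These have the same law. Let $f(y)$ be the mean of $P$ given $Y=y$.

The function $f$ is non-decreasing. Indeed, take a uniform vector of $b$ non-negative integers with sum $t$, and increment coordinate $i$ with probability $(g_i+1)/(t+b)$. The result is uniform with sum $t+1$. Starting from sums $(S-y-1,y)$, increment either $I$ or $J$ in this way. This couples the cases $Y=y$ and $Y=y+1$ so that they differ by moving a unit from $I$ to $J$.

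Since $\lfloor S/2\rfloor$ lies between $Y$ and $Y'$,

$$\mathbb E|f(Y)-\mathbb Ef(Y)|\le2\,\mathbb E|f(Y)-f(\lfloor S/2\rfloor)|=\mathbb E|f(Y)-f(Y')|.$$

Both $|f(Y)-f(Y')|$ and $|\psi(Y)-\psi(Y')|$ are non-decreasing functions of $|Y-Y'|$. Symmetry and Chebyshev's association inequality give

$$\mathbb E\big[f(Y)(\psi(Y)-\psi(Y'))\big]\ge\tfrac12\,\mathbb E|f(Y)-f(Y')|\cdot\mathbb E|\psi(Y)-\psi(Y')|.$$

It remains to bound the last factor below by a constant. The law of $Y$ is $\mathrm{Bin}(S,\xi)$ with $\xi\sim\mathrm{Beta}(b,b)$. Let $T=Y-Y'$. Jensen's inequality gives

$$\mathbb E|T|\ge S\,\mathbb E|2\xi-1|=S\binom{2b}b4^{-b}\ge\frac S{2\sqrt b}.$$

Conditional on $\xi$, the variable $T$ is a sum of $S$ i.i.d. signs. Expanding its conditional moments gives $\mathbb ET^2\ge S$ and $\mathbb ET^4\le3(\mathbb ET^2)^2$. Hölder's inequality therefore also gives $\mathbb E|T|\ge\sqrt{S/3}$. Combining the two bounds,

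$$\mathbb E|\psi(Y)-\psi(Y')|\ge\frac{\mathbb E|T|}{\sqrt{S(1+S/b)}}=\Omega(1).$$

Multiplying by the size of the fiber and summing over fibers proves (4).

**Step 2: telescoping.** Sum (4) over consecutive dyadic intervals of length $b$. The right side telescopes to $O(\psi(m))=O(\sqrt b\ln m)$. Let $e(b)$ be the sum of $\|P-E_IP\|_1$ over dyadic intervals of length $b$. We have $e(1)=0$ and

$$\|P-E_IE_JP\|_1\le\|P-E_IP\|_1+\|P-E_JP\|_1.$$

Thus $e(2b)\le e(b)+O(\sqrt b\ln m)$, and so $e(b)=O(\sqrt b\ln m)$. Since $\sqrt{E_IP}$ lies in the range of $E_I$,

$$\|\sqrt P-E_I\sqrt P\|_2^2\le\|\sqrt P-\sqrt{E_IP}\|_2^2\le\|P-E_IP\|_1.$$

For every real $b\ge1$, it follows that

$$\sum_{I\text{ dyadic},\ |I|\le b}\|\sqrt P-E_I\sqrt P\|_2^2=O(\sqrt b\ln m).\tag{5}$$

**Step 3: a small subspace.** Decompose $\ell^2(G)$ into the joint eigenspaces of the dyadic operators $E_I$. Index each eigenspace by the set $\mathcal T$ of intervals whose operators vanish on it. This set contains no singleton and is closed under taking dyadic ancestors, so it is a binary tree, possibly empty.

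Choose $\mathcal T$ with probability equal to the squared norm of the corresponding component of $\sqrt P$. The left side of (5) is then the expected number of intervals in $\mathcal T$ of length at most $b$. There are only $O(k/b)$ longer dyadic intervals. For $\eta\in(0,1)$, Markov's inequality gives $|\mathcal T|=O(\sqrt b\ln m/\eta+k/b)$ with probability at least $1-\eta$. Taking $b=(k\eta/\ln m)^{2/3}$ turns this into

$$|\mathcal T|\le\tau=O\big((k\ln^2m/\eta^2)^{1/3}\big).$$

If this choice of $b$ is below 1, the same bound follows from $|\mathcal T|<K$.

A function in the eigenspace of $\mathcal T$ depends only on the sums over the $|\mathcal T|+1$ maximal dyadic intervals outside $\mathcal T$. There are at most $4^{\tau+1}$ trees of size at most $\tau$. Hence $\sqrt P$ is within distance $\sqrt\eta$ of a subspace, independent of $P$, of dimension $d\le(4(m+1))^{\tau+1}$.

**Step 4: estimation.** The unit ball of this subspace has a $\sqrt\eta$-net of size $M\le(3/\sqrt\eta)^d$. For each net point, choose a distribution whose square root is within $2\sqrt\eta$ of it, if one exists. Every monotone $P$ then satisfies $\|\sqrt P-\sqrt Q\|_2\le4\sqrt\eta$ for some $Q$ in the resulting list.

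For any list of at most $M$ distributions, the Le Cam–Birgé estimator [2] satisfies

$$\mathbb E\big\|\sqrt P-\sqrt{\widehat P}\big\|_2^2=O\Big(\min_Q\|\sqrt P-\sqrt Q\|_2^2+\frac{\ln(2M)}N\Big).$$

This is $O(\eta)$ for $N=\lceil d\ln(3/\eta)/\eta\rceil$. Finally, $d_{TV}(P^n,\widehat P^n)\le\sqrt n\,\|\sqrt P-\sqrt{\widehat P}\|_2$. Take $\eta$ to be a small constant times $\epsilon^2/n$, and apply (1). ∎

## 6 Limited Computation

Our learners are not computationally efficient. We now show that computation is a separate obstacle, which persists when the noise model is known.

In the *distributional planted biclique problem* of Feldman et al. [10], a set $S\subseteq[q]$ of size $\kappa$ is hidden. A sample is a uniform vector in $\{0,1\}^q$, except that with probability $\kappa/q$ all coordinates in $S$ are set to 1. The *planted biclique hypothesis* concerns $\kappa=\lfloor q^{1/2-\zeta}\rfloor$, for any fixed $\zeta\in(0,1/2)$. It asserts that no randomized polynomial-time algorithm recovers every such $S$ from $q$ samples with probability $2/3$ for all large $q$.

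**Theorem 5.** *Assume the planted biclique hypothesis, and fix $\lambda\in(0,1)$. There are explicit mixtures $P_q$ of two attention workers, over $O(q)$ alternatives, and integers $n_q\le q$, such that $\mathrm{opt}_{n_q}(P_q)\to1$, but no randomized polynomial-time rule has accuracy at least $2/3$ on $P_q$ with $\lfloor n_q^{2-\lambda}\rfloor$ votes for all large $q$.*

*Proof.* Set $\zeta=\lambda/10$, $\alpha=\kappa/q$, $n=n_q=\lceil q^{1/2+2\zeta}\rceil$, $k=q+1$, and $m=9k$. Call the first $k$ positions the head and the others the tail. A voter is an expert with probability $\alpha$. Experts have rate 1 at position 1, rate $\frac12$ at positions $2,\dots,\kappa+1$, and rate $\frac14$ elsewhere. Other voters have rate $\frac12$ at positions 1 and 2, and rate $\frac14$ elsewhere.

Except with probability $e^{-\Omega(q)}$, every voter notices at least $k$ tail alternatives. She then approves only noticed alternatives, including all those in the head.

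**The optimal rule.** All claims in this part hold with probability $1-o(1)$. Approval scores identify the pair $\{1,2\}$. Let $t=\lfloor0.9\alpha n\rfloor=\Theta(q^\zeta)$. There are at least $t$ experts, and at most $0.6\alpha n$ experts approve 2.

Search for $t$ voters and $\kappa-1$ alternatives outside $\{1,2\}$ with the greatest density of approvals. The first $t$ experts and positions $3,\dots,\kappa+1$ achieve density at least $0.49$. Given the statuses, any choice with fewer than $0.9t$ experts has expected noticing density at most $0.475$. By Hoeffding's inequality, it reaches $0.49$ with probability $e^{-\Omega(t\kappa)}$, and there are only $n^tm^\kappa=e^{o(t\kappa)}$ choices.

The selected voters thus include at least $0.9t$ experts. Among the selected voters, alternative 1 has at least $0.9t$ approvals, while alternative 2 has at most $0.6\alpha n+0.1t<0.8t$. This identifies the best alternative.

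**The reduction.** Suppose that a polynomial-time rule has accuracy at least $2/3$ with $n'=\lfloor n^{2-\lambda}\rfloor=O(q^{1-\lambda/10})$ votes. To test whether $j\in S$, form a head from $[q]$ and a new alternative $j'$, and add an ordered tail of size $8k$. Convert each of $n'$ samples $x$ into a noticed set, using independent coins:

- Notice $j$ if $x_j=1$, and notice $j'$ with probability $\frac12$.
- Notice each $i\in[q]\setminus\{j\}$ with probability $x_i/2$.
- Notice each tail alternative with probability $\frac14$.

Approve the noticed head alternatives, and complete the vote from the tail in order, taking noticed alternatives first. This requires no knowledge of $S$. Apply one uniformly random relabeling to the whole profile, and run the rule.

If $j\in S$, the profile is within total variation distance $o(1)$ of one drawn from $P_q$, with $j$ first, $j'$ second, and $S\setminus\{j\}$ next. The rule returns $j$ with probability at least $2/3-o(1)$. If $j\notin S$, then $j$ and $j'$ are exchangeable, so the rule returns $j$ with probability at most $1/2$.

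Repeating on $O(\log q)$ disjoint batches decides whether $j\in S$ with error at most $q^{-2}$. The same batches serve for every $j$. We thus recover $S$ with probability at least $1-1/q$ from $O(n'\log q)\le q$ samples, contradicting the hypothesis. ∎

## 7 Discussion

Approval votes can hold much more information than their counts reveal: using it may reduce the number of voters to roughly its square root. But in the worst case, and in the parameter ranges above, this saving is out of reach for learners with polynomially many training votes when $m$ and $n$ are polynomial in $k$. Under the planted biclique hypothesis, it is also out of reach for polynomial-time rules. This gives approval voting a justification that does not depend on the Mallows model. It does not preclude simple improvements on particular crowds.

At the same time, the number of possible votes greatly overstates the statistical cost of the MLE rule. For random utility crowds, the logarithm of that cost grows only as the cube root of the ballot size.

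Our bounds are asymptotic, and we have not optimized their constants. For $32k\le m\le k^2$, the exponents in Theorems 2 and 3 may differ by a factor of $O(\log^{2/3}k)$. Theorem 2 also requires $n\ge m$, and we do not know whether the dependence on $n$ in Theorem 4 is optimal. Finding the exact training cost when each task has only a few voters remains open.
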